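# How Often and How Long Counterexamples Correct a Shortcut

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction that counterexamples have corrected can become wrong again as training continues. We ask whether such a correction can return, and how long it lasts. In a factorized two-feature model with logistic loss, one counterexample type corrects a query during at most one time interval, for every majority distribution in which the shortcut is the stronger feature. With $J$ types, exponential loss permits at most $J$ intervals, but logistic loss permits exponentially many in $J$. We then determine the length of the single interval. When counterexamples outnumber the weakest majority samples by a factor $e^\Lambda$, a weak query is lost at time $\exp((A+o(1))\Lambda^\nu)$. The exponent $\nu>1$ is explicit and depends on feature pairing. Without the factorization, the query is lost within time $e^{O(\Lambda)}$. As a result, the counterexample count required at a training endpoint is subpolynomial in the budget. Re-pairing three records can change the lifetime of a correction superpolynomially while preserving the marginals, the covariance, and the limiting first correction time.

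**Keywords:** shortcut learning, learning dynamics, forgetting, importance weighting, diagonal networks

## 1 Introduction

Counterexamples are a common remedy for shortcut reliance (Geirhos et al., 2020), but their benefit can be temporary. Individual predictions are learned and forgotten during training (Toneva et al., 2019), and the effect of upweighting a group fades on separable data (Byrd & Lipton, 2019). Test error can also fall a second time after rising (Nakkiran et al., 2020). When a corrected prediction is lost, can further training bring it back?

Anonymous (2026) study correction in a two-feature model and show that first correction times depend on *feature pairing*, the way robust and shortcut strengths are combined in majority samples. They prove that the training counterexample stays correct, whereas queries with weaker robust signals can be lost. Their endpoint bounds are built to allow repeated corrections and are evaluated numerically at selected budgets. This leaves both the number of corrections and the law of their duration undetermined.

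Related theory treats other aspects of these questions. Epoch-wise double descent has been analyzed for squared loss (Heckel & Yilmaz, 2021; Olmin & Lindsten, 2024), as has the early benefit of reweighting (Zhao & Thrampoulidis, 2026). For linear classifiers, Xu et al. (2021) bound the distance to the max-margin direction by a weight-dependent multiple of $1/\log t$. Results on limiting directions treat logistic and exponential losses alike (Soudry et al., 2018; Lyu & Li, 2020). We study the whole set of times at which a query is correct, where the two losses turn out to differ sharply.

The paper makes three contributions:

- We prove that one counterexample type corrects a query at most once. The error on initially misclassified queries therefore has no second descent.
- We show that $J$ types give at most $J$ corrections under exponential loss and can give $\Omega(2^{J/3})$ under logistic loss.
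- We find the logarithm of a correction's lifetime, including its leading constant, and derive the corresponding law for counterexample counts.

## 2 Problem Setup

We use the model of Anonymous (2026), allowing several counterexample types.

**Data distribution.** Inputs are multiplied by their labels. There are finitely many majority points $(c_i,a_i)$ with masses $p_i$, where $c_i$ is the robust strength and $a_i$ is the shortcut strength. As in the endpoint analysis of that work, we assume throughout that
$$0<c_i<a_i.$$
There are $J$ counterexample types $(d_j,-b_j)$, with $d_j,b_j>0$ and masses $\epsilon_j>0$. All masses together sum to one. For $J=1$ we write $d,b,\epsilon$.

**Model and training.** The robust weight $r$ and shortcut weight $s$ are each a product of two factors, initialized equal and positive. Let $q(m)=(1+e^m)^{-1}$. Gradient flow on the logistic loss gives
$$
\begin{aligned}
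\dot r&=2r\Big[\sum_i p_ic_i\,q(c_ir+a_is)+\sum_j\epsilon_jd_j\,q(d_jr-b_js)\Big],\\
\dot s&=2s\Big[\sum_i p_ia_i\,q(c_ir+a_is)-\sum_j\epsilon_jb_j\,q(d_jr-b_js)\Big],
\end{aligned}\tag{1}
$$
starting from $r_0,s_0>0$. Exponential loss corresponds to replacing $q(m)$ by $e^{-m}$.

Both weights stay positive. Since $\dot r\ge2\epsilon_1d_1r\,q(d_1r)$, the robust weight increases to infinity and can be used as a coordinate. The slope
$$\Phi=\frac{\mathrm d\log s}{\mathrm d\log r}$$
is an average of the numbers $a_i/c_i$ and $-b_j/d_j$, weighted by their shares of the robust gradient. In particular, it is bounded independently of the masses.

**Correction windows.** Put $z=s/r$ and $z_0=s_0/r_0$. A query $(d',-b')$ with $d',b'>0$ has threshold $\vartheta=d'/b'$ and counts as correct when $z\le\vartheta$. We consider initially misclassified queries, so $\vartheta<z_0$. A *correction window* is a connected component of
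$$\{t\ge0:z(t)\le\vartheta\}.$$

## 3 How Often a Query Can Be Corrected

Sign changes of sums of kernels are classically controlled through total positivity (Karlin, 1968). Such a sum governs our problem. By (1), $\frac{\mathrm d}{\mathrm dt}\log z=2F_z(r)$, where
$$
F_\vartheta(r)=\sum_ip_i(a_i-c_i)\,q\big((c_i+a_i\vartheta)r\big)-\sum_j\epsilon_j(b_j+d_j)\,q\big((d_j-b_j\vartheta)r\big).\tag{2}
$$
Each new window requires a new range of $r$ on which $F_\vartheta$ is negative.

### 3.1 One Counterexample Type

Different majority samples dominate at different stages, so a rich majority distribution might be expected to produce many windows. With one counterexample type this cannot happen.

**Theorem 3.1 (Single window).** *If $J=1$, every initially misclassified query has at most one correction window, for all masses and every positive initialization.*

The proof rests on a property of the logistic function. For all $m,m'>0$, the ratio $q(m'r)/q(mr)$ is a convex function of $mr\,[1-q(mr)]$. This coordinate does not depend on $m'$, so convexity survives summation over the majority.

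The theorem determines the shape of the error curve. Let $\mathcal E(t)$ be the error on any distribution of initially misclassified queries. It is a nondecreasing function of $\min\{z(t),z_0\}$, whose sublevel sets are intervals. Hence
$$\mathcal E(t_2)\le\max\{\mathcal E(t_1),\mathcal E(t_3)\}\qquad(t_1<t_2<t_3).$$
Once this error has risen, it never falls again. In any sequence of checkpoints, the one preceding the first increase is optimal.

### 3.2 Several Counterexample Types

Theorem 3.1 suggests that each type supplies at most one window. For exponential loss this follows from the classical rule of signs.

**Proposition 3.2 (Exponential loss).** *Under exponential loss, an initially misclassified query has at most $J$ correction windows.*

For logistic loss, the rule fails by an exponential amount.

**Theorem 3.3 (Exponentially many windows).** *There is an absolute constant $c_0>0$ with the following property. For every sufficiently large $J$, every $\epsilon_0>0$, and every $H>1$, there exist*

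- *a finite majority distribution,*
- *at most $J$ equally frequent counterexample types, of total mass below $\epsilon_0$,*
- *an initialization that misclassifies all these types, and a threshold $\vartheta<z_0$,*

*such that the logistic flow has at least $c_02^{J/3}$ correction windows. These windows can be chosen so that $z$ falls below $\vartheta/H$ in each and exceeds $H\vartheta$ between consecutive ones.*

The construction starts from the identity
$$
\sum_{j\in\mathbb Z}2^jq(2^jr)=\frac1r=\frac1{\log2}\int_0^\infty q(mr)\,\mathrm dm\qquad(r>0).\tag{3}
$$
Its left side is the telescoping sum behind Euler's product $\prod_{j\ge0}(1+x^{2^j})=(1-x)^{-1}$. The identity reflects zeros of the Mellin transform of $q$, a known obstruction to total positivity (Schoenberg, 1951).

In our setting, (3) says that one counterexample type per factor of two in strength can cancel a continuum of majority samples. We truncate the sum to $J$ types and adjust the majority until the remaining imbalance is doubly exponentially small in $J$. A small oscillation in the majority masses then controls the sign of (2). Appendices A.1 and A.2 contain the proofs for this section.

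## 4 Correction Lifetimes and Counterexample Requirements

Delayed transitions in diagonal networks have been derived from very large or very small initialization (Moroshko et al., 2020; Pesme & Flammarion, 2023; Lyu et al., 2024). Here the initialization is fixed, and the counterexamples create the delay.

### 4.1 The Length of the Window

Let $J=1$. We adopt the conditions under which Anonymous (2026) show that weak queries are eventually misclassified. One majority point $(c,a)=(c_1,a_1)$, called the *weak point*, has less robust signal than the counterexample:
$$
c<d<c_i\quad(i\ge2),\qquad 0<\vartheta<\min\{z_0,\gamma\},\qquad\gamma=\frac{d-c}{a+b}.\tag{4}
$$
Write $\pi_i=p_i/\epsilon$ for the number of type-$i$ records per counterexample. Keeping the features, query, and initialization fixed, take the limit
$$
\pi_1=e^{-\Lambda},\quad\Lambda\to\infty,\qquad\pi_i\to\bar\pi_i\in[0,\infty)\quad(i\ge2).\tag{5}
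$$
This covers both upweighting the counterexamples and making the weak point rare at a fixed counterexample frequency. The *reference flow* is (1) with $\pi_1=0$ and $\pi_i=\bar\pi_i$. Denote its shortcut weight by $\bar s(r)$.

**Theorem 4.1 (Lifetime of a correction).** *Assume (4) and (5). The limit $K=\lim_{r\to\infty}\bar s(r)r^{b/d}$ is positive and finite, and equals $s_0r_0^{b/d}$ if all $\bar\pi_i$ vanish. For large $\Lambda$, the query is correct exactly on an interval $[T_{\rm in},T_{\rm out}]$, and*
$$
\log T_{\rm out}\sim A\Lambda^\nu,\qquad
\nu=\frac{ad+bc}{d(a-c)}>1,\qquad
A=\frac{c+a\vartheta}{(d-c)^\nu}\Big(\frac\vartheta K\Big)^{c/(a-c)}.\tag{6}
$$
*For every fixed threshold below $z_0$, the first correction time converges to its finite value under the reference flow.*

The exponent comes from two stages. Until $r_*=\Lambda/(d-c)$, the counterexamples outweigh the weak point, and $z$ decays like $r^{-1-b/d}$. The weak point then takes over, and $z$ grows like $r^{a/c-1}$. The correction lasts until this growth has undone the earlier decay, which gives
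$$\nu=1+\frac{1+b/d}{a/c-1}.$$
Balances of this kind are known as entry–exit relations (De Maesschalck & Schecter, 2016). The exclusion bound of Anonymous (2026, Appendix A.3.2) uses a one-sided version.

The superpolynomial lifetime requires the factorization.

**Proposition 4.2 (Directly trained weights).** *Assume (4), (5), and $d<b$, and remove the prefactors $2r$ and $2s$ from (1). There is a constant $C$ such that, for large $\Lambda$, the query is misclassified at every time $t\ge e^{C\Lambda}$.*

### 4.2 Endpoint Counts

Fix the distribution of $N$ majority records and add $k$ counterexamples. We allow $\alpha=k/N$ to be any positive number, as with oversampling or loss weights, since no bounded range of ratios suffices for all budgets. Define
$$\alpha_{\rm end}(B)=\inf\{\alpha>0:z(B)\le\vartheta\}.$$

**Corollary 4.3 (Count law).** *Under (4), with $K=s_0r_0^{b/d}$ in (6),*
$$\log\alpha_{\rm end}(B)\sim\Big(\frac{\log B}{A}\Big)^{1/\nu}\qquad(B\to\infty).$$

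The required count grows more slowly than every positive power of $B$ and faster than every power of $\log B$.

### 4.3 Feature Pairing Changes the Exponent

The exponent $\nu$ depends on the shortcut strength paired with the weakest robust strength. Consider the shifted construction of Anonymous (2026), whose pairings have equal marginals and covariance:
$$
\begin{aligned}
P&=\mathrm{Unif}\{(0.045,1),(0.945,2),(0.495,3)\},\\
Q&=\mathrm{Unif}\{(0.495,1),(0.045,2),(0.945,3)\}.
\end{aligned}
$$
It uses $(d,b)=(0.05,2)$ and $(r_0,s_0)=(e^{-8},2)$. Its 1% error target corresponds to $\vartheta=0.00025$. Both pairings satisfy (4), and
$$\nu_P=\frac{560}{191}\approx2.93,\qquad\nu_Q=\frac{760}{391}\approx1.94.$$

**Required counts.** That work separates the two endpoint counts by a factor of at least $1.71$ at $B=10^4$. Corollary 4.3 gives
$$\frac{\log\alpha_{{\rm end},Q}(B)}{\log\alpha_{{\rm end},P}(B)}=\Theta\big((\log B)^{1/\nu_Q-1/\nu_P}\big)\longrightarrow\infty.$$
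The requirement under $Q$ eventually exceeds every fixed power of the requirement under $P$.

**Re-pairing three records.** A separation also occurs when counterexamples remain rare. Take $N-3$ copies of $(0.5,2)$ and $k=\lfloor\alpha N\rfloor$ counterexamples, for any fixed $\alpha\in(0,1)$. Complete the dataset with either the three points of $P$ or those of $Q$.

The two datasets have equal marginals and covariance. As $N\to\infty$, both satisfy (5) with $\Lambda=\log k$ and the same reference flow. Their first correction times therefore have the same limit, while
$$\log T_{{\rm out},P}=\Theta\big((\log N)^{\nu_P}\big),\qquad\log T_{{\rm out},Q}=\Theta\big((\log N)^{\nu_Q}\big).$$
Re-pairing three of $N$ records thus changes the lifetime by more than any polynomial. The results of this section are proved in Appendix A.3.

## 5 Discussion and Conclusion

First correction time says little about durability. Two datasets can correct a query at almost the same moment and retain it for very different periods. In the factorized model, the lifetime depends on how far the shortcut has been suppressed and how quickly the weakest majority samples rebuild it.

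What a relapse implies depends on the counterexamples. With one type, a lost correction never returns, so the data or the training rule must change. With several types it can return many times, and replacing logistic loss by exponential loss can hide this behavior.

These results concern gradient flow with two features. The lifetime law is asymptotic and does not replace finite-budget certificates. The construction in Theorem 3.3 is a worst case, with finely tuned masses and a very wide range of feature strengths. We do not prove an upper bound on the number of logistic windows for $J\ge2$, so the exact growth rate remains open.

## A Theoretical Analysis

### A.1 Upper Bounds on the Number of Windows

We first reduce the trajectory to the function $F_\vartheta$ in (2). The reduction holds for both losses.

**Lemma A.1 (Boundary signs).** *There is a $C^1$ function $U(t)$ with the sign of $z(t)-\vartheta$ whose derivative has the sign of $F_\vartheta(r(t))$. If $\vartheta<z_0$ and there are at least $W$ windows, then $F_\vartheta$ takes the signs $-,+,\dots,+,-$ at $2W-1$ increasing positive arguments.*

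*Proof.* Let $y=\log(z/\vartheta)$. Smoothness of $F$ in its threshold gives
$$\dot y=2F_{\vartheta e^y}(r)=2F_\vartheta(r)+\kappa(t)y$$
for a continuous function $\kappa$. Then $U=y\exp(-\int_0^t\kappa)$ has the stated signs.

Choose one time in each of $W$ windows. At these times $U\le0$. At time zero, and somewhere between any two consecutive chosen times, $U>0$. The mean value theorem gives $2W-1$ alternating signs of $\dot U$, beginning with a negative one. Since $r$ increases, the claim follows. □

**Lemma A.2 (Convexity of logistic ratios).** *Let $\sigma=1-q$ and $v(x)=x\sigma(x)$. For every $\lambda>0$, the ratio $\rho(x)=q(\lambda x)/q(x)$ is a convex function of $v(x)$ on $x>0$.*

*Proof.* We have $v'=\sigma(1+xq)>0$, so $v$ maps $(0,\infty)$ bijectively onto itself. Define $g$ by
$$g(v(x))=xv'(x)=v+v^2e^{-x}.$$
Put $\varphi=v/v'=x/(1+xq)\in(0,x]$. Differentiating $g$ twice with respect to $v$ gives
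$$g''(v)=e^{-x}\Big[2-4\varphi+\varphi^2\Big(1+\frac{v''}{v'}\Big)\Big].$$
Since $q\le1/2\le\sigma$,
$$v''=2\sigma q+x\sigma q(q-\sigma)\le\sigma\le v'.$$
It follows that $g''\le2(1+x^2)e^{-x}\le2$. The last step holds because $(1+x^2)e^{-x}$ equals one at zero and has derivative $-(1-x)^2e^{-x}$.

Now let $u=v(\lambda x)$ and $\mathcal D=x\,\mathrm d/\mathrm dx$. Then
$$\mathcal Dv=g(v),\qquad\mathcal Du=g(u),\qquad\mathcal D\rho=\rho\,(v-u).$$
Hence $\mathrm d\rho/\mathrm dv=\rho\,(v-u)/g(v)$, and
$$
\frac{\mathrm d^2\rho}{\mathrm dv^2}=\frac{\rho}{g(v)^2}\Big[(u-v)^2-\big(g(u)-g(v)-g'(v)(u-v)\big)\Big].
$$
Taylor's theorem and $g''\le2$ make the bracket nonnegative. □

*Proof of Theorem 3.1.* By Lemma A.1, two windows require $F_\vartheta$ to take the signs $-,+,-$. Let $m=d-b\vartheta$. If $m\le0$, every term of (2), taken with its sign, is nonincreasing in $r$, which excludes this pattern. If $m>0$, then
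$$\frac{F_\vartheta(r)}{q(mr)}=\sum_ip_i(a_i-c_i)\frac{q((c_i+a_i\vartheta)r)}{q(mr)}-\epsilon(b+d)$$
is convex in the increasing coordinate $v(mr)$ by Lemma A.2. A convex function cannot be positive between two points where it is negative. □

*Proof of Proposition 3.2.* We use the Descartes–Laguerre rule (Jameson, 2006). If $m_1<\dots<m_n$ and the $w_l$ are nonzero reals, then $\sum_lw_le^{-m_lr}$ has at most as many real zeros as $(w_l)$ has sign changes.

After equal exponents are merged, $F_\vartheta$ has at most $J$ negative coefficients, and so at most $2J$ coefficient sign changes. Suppose there are $J+1$ windows. Lemma A.1 gives $2J$ zeros followed by a negative value. The coefficients must then have exactly $2J$ sign changes, which forces both extreme coefficients to be positive. Thus $F_\vartheta(r)>0$ for large $r$. This gives one more zero, a contradiction. □

### A.2 A Construction with Exponentially Many Windows

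We prove Theorem 3.3. All implied constants in this subsection are absolute. Set
$$n=\lfloor2^{(J-14)/3}\rfloor,\qquad\omega=n/5,\qquad\delta=20^{-n},\qquad I=[r_1,2r_1],\qquad r_1=1/200.$$
Choose integers $j_0,j_1$ with $2n^2\le2^{j_0}<4n^2$ and $2000n\le R:=2^{j_1}<4000n$. Then $j_0+j_1<3\log_2n+14\le J$.

**The counterexample sum.** Define
$$G(r)=\sum_{j=-j_0}^{j_1-1}2^jq(2^jr).$$
Since $q(x)=(e^x-1)^{-1}-2(e^{2x}-1)^{-1}$,
$$2^jq(2^jr)=\frac{2^j}{e^{2^jr}-1}-\frac{2^{j+1}}{e^{2^{j+1}r}-1}.$$
Telescoping and $\int_0^\infty q=\log2$ prove (3).

Let $\tau$ be the measure with mass $2^j$ at the point $2^j$ for each $j<-j_0$. It is supported in $[0,1]$ and has total mass $2^{-j_0}\le1/(2n^2)$. The same telescoping gives
$$G(r)=\frac1r-\int q(mr)\,\mathrm d\tau(m)-\frac R{e^{Rr}-1}.\tag{A.1}$$
On $I$ we have $Rr\ge10n$, so the last term is $O(100^{-n})$.

**A bounded adjustment of the majority.** Write $q(x)=\sum_lq_lx^l$ for $|x|<\pi$. The partial fraction expansion
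$$q(x)=\frac12-\sum_{o=1,3,5,\dots}\frac{2x}{o^2\pi^2+x^2}$$
shows that $|q_l|\le1$ for all $l$, and that $|q_l|\ge2\pi^{-l-1}\ge5^{-l}$ for odd $l$.

For $0\le l<n$, set $y_l=0$ when $l$ is even and
$$y_l=\frac{\delta(-1)^{(l-1)/2}\omega^l}{l!\,q_l}$$
when $l$ is odd. Then $|y_l|\le\delta(5\omega)^l/l!\le\delta e^n$. Let $h$ be the unique polynomial of degree below $n$ satisfying
$$\int_0^1m^lh(m)\,\mathrm dm+\int m^l\,\mathrm d\tau(m)=y_l\qquad(0\le l<n).\tag{A.2}$$

To bound $h$, expand it in the shifted Legendre polynomials $L_l$. These are orthogonal on $[0,1]$, with $|L_l|\le1$ there and $\int_0^1L_l^2=1/(2l+1)$. The absolute values of the coefficients of $L_l$ sum to
$$\sum_{i=0}^l\binom li\binom{l+i}i\le\sum_{i=0}^l\binom li2^{l+i}=6^l.$$
By (A.2), $|\int_0^1L_lh|\le(6e)^n\delta+1/(2n^2)$ for $l<n$. Since $\sum_{l<n}(2l+1)=n^2$ and $6e<20$,
$$\sup_{[0,1]}|h|\le n^2(6e/20)^n+\tfrac12\le1$$
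for large $n$. As $1/\log2>1$, the measure
$$\mathrm d\mu=\Big(\frac{\mathbf 1_{[0,R/2]}}{\log2}+h\,\mathbf 1_{[0,1]}\Big)\mathrm dm$$
is positive. Put $M(r)=\int q(mr)\,\mathrm d\mu(m)$.

For $m\in[0,1]$ and $r\in I$, truncating the series for $q(mr)$ before degree $n$ has error at most $2\cdot100^{-n}$. The corresponding error for $\sin\omega r$ is at most $(\omega r)^n/n!\le(e/500)^n$. Thus (A.2) yields
$$\int_0^1q(mr)h(m)\,\mathrm dm+\int q(mr)\,\mathrm d\tau(m)=\delta\sin\omega r+O(100^{-n}).$$
Also, $\int_{R/2}^\infty q(mr)\,\mathrm dm\le200e^{-5n}=O(100^{-n})$. Combining these estimates with (3) and (A.1) gives, uniformly on $I$,
$$
M-G=\delta\sin\omega r+O(100^{-n}),\qquad rG=1+O(n^{-2}),\qquad rM=1+O(n^{-2}).\tag{A.3}
$$

**A finite dataset.** By uniform continuity, we can replace $\mu$ with a finitely supported positive measure on $(0,R/2]$, of the same mass, while changing $M$ by at most $100^{-n}$ on $I$. Add an atom of mass $\xi=\min\{100^{-n},\epsilon_0/J\}$ at $\xi^2$. We keep the names $\mu$ and $M$. Estimates (A.3) still hold. The total mass of $\mu$ is at most $R/(2\log2)+2<R-1$, so
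$$M(0)<G(0).\tag{A.4}$$

Fix $\lambda\ge1$, to be chosen below, and put $\eta=\lambda/(2+\lambda)\in[1/3,1)$. The dataset consists of

- a majority point $(m,(1+\lambda)m)$ of weight $\mu(\{m\})/m$, for each atom $m$ of $\mu$;
- a counterexample $(2^j,-(1+\lambda)2^j)$ of weight $\eta$, for each $-j_0\le j<j_1$.

Normalize the weights to sum to one. The added atom has weight at least $1/\xi$ before normalization, so the total counterexample mass is below $J\xi\le\epsilon_0$. With $u=(1+\lambda)z$, equation (1) gives
$$
\frac{\mathrm d\log z}{\mathrm d\log r}=\lambda\,\frac{M((1+u)r)-G((1-u)r)}{M((1+u)r)+\eta\,G((1-u)r)}.\tag{A.5}
$$
The right side is smooth and bounded, so each solution extends to all $r>0$.

**Oscillation of the trajectory.** Take the solution with $z(r_1)=z_1$. As $z_1\to0$ with $n$ and $\lambda$ fixed, boundedness of (A.5) gives $z=O_\lambda(z_1)$ on $I$. Hence $\log(z(r)/z_1)$ converges uniformly on $I$ to
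$$
\int_{r_1}^r\frac{\lambda\,(M(x)-G(x))}{x\,(M(x)+\eta G(x))}\,\mathrm dx
=D\big[\cos\omega r_1-\cos\omega r+O(1/n)\big],\qquad D=\frac{\lambda\delta}{(1+\eta)\omega}.
$$
Here we used (A.3), which makes the integrand equal to $\frac{\lambda\delta}{1+\eta}[\sin\omega x+O(n^{-2})]$, uniformly in $\lambda$.

For large $n$, the $O(1/n)$ term has absolute value at most $1/4$. Choose $\lambda$ so that $D>2\log H$, and set $\vartheta=z_1e^{D\cos\omega r_1}$. For sufficiently small $z_1$, both $z_1$ and $\vartheta$ are below one and
$$\big|\log(z(r)/\vartheta)+D\cos\omega r\big|\le D/2\qquad(r\in I).$$
Therefore $z<\vartheta/H$ when $\omega r$ is an even multiple of $\pi$, and $z>H\vartheta$ when it is an odd multiple. The interval $I$ contains at least $\lfloor n/(2000\pi)\rfloor$ points of the first kind. They lie in distinct windows, and their number is $\Omega(2^{J/3})$.

**The initialization.** Follow this solution backward. If $z<1$ on all of $(0,r_1]$, then (A.4) makes the right side of (A.5) converge to a negative constant as $r\to0$. This forces $z\to\infty$, a contradiction. Thus $z(r_0)=1$ for some $r_0<r_1$.

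Start training at $(r_0,s_0)=(r_0,r_0)$. The counterexample margins are $-\lambda2^jr_0<0$, and $z_0=1>\vartheta$. Since $r(t)\to\infty$, the flow passes through all the windows above. □

### A.3 Lifetimes and Endpoint Counts

Constants $C$ may depend on the features, query, initialization, and limits $\bar\pi_i$, but not on $\Lambda$. Under (5), $\epsilon=(1+\sum_i\pi_i)^{-1}$ has a positive limit. We repeatedly use $e^{-x}/2\le q(x)\le e^{-x}$ for $x\ge0$.

When $0<z\le\vartheta$, condition (4) orders the margins:
$$
cr+as+(a+b)(\gamma-\vartheta)r\ \le\ dr-bs\ <\ c_ir+a_is\qquad(i\ge2).\tag{A.6}
$$

#### A.3.1 Proof of Theorem 4.1

**Two estimates for the slope.** With $Q_i=q(c_ir+a_is)/q(dr-bs)$,
$$\Phi=\frac{\sum_i\pi_ia_iQ_i-b}{\sum_i\pi_ic_iQ_i+d}.$$
For every $s>0$, we have $Q_i\le q(c_ir)/q(dr)\le2e^{(d-c_i)r}$. Put $r_*=\Lambda/(d-c)$ and fix $g>0$ with $g\le c_i-d$ for all $i\ge2$. Then
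$$0\le\Phi+\frac bd\le C\big[e^{-gr}+e^{-(d-c)(r_*-r)}\big].\tag{A.7}$$
For the reference flow, the second term is absent.

If $z\le\vartheta$, all margins are positive, so $\pi_1Q_1\ge\frac12e^{(d-c)(r-r_*)-(a+b)s}$. The other $\pi_iQ_i$ are bounded. Hence
$$\Big|\Phi-\frac ac\Big|\le Ce^{-(d-c)(r-r_*)+(a+b)s}.\tag{A.8}$$

**Suppression of the shortcut.** The derivative of $\log(sr^{b/d})$ with respect to $r$ is $(\Phi+b/d)/r$. Fix $R\ge r_0$. By (A.7), this logarithm varies by at most $C/R$ on $[R,r_*]$. For the reference flow, the same bound holds on $[R,\infty)$. This proves that $K\in(0,\infty)$ exists. If all $\bar\pi_i$ vanish, $\bar sr^{b/d}$ is constant.

Continuous dependence on parameters gives $s(R)\to\bar s(R)$. Letting first $\Lambda\to\infty$ and then $R\to\infty$, we obtain
$$s(r_*)\sim Kr_*^{-b/d}.\tag{A.9}$$
Now fix $R$ with $\bar s(R)/R<\vartheta$. For large $\Lambda$, the query is correct at both $R$ and $r_*$. By Theorem 3.1 these lie in its only window. Let $r_{\rm out}\le\infty$ be the value of $r$ at which this window ends.

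**Recovery of the shortcut.** Set $\beta=2\gamma/(\gamma-\vartheta)$. Since $\Phi$ is bounded, (A.9) gives $s=o(1)$ on $[r_*,\beta r_*]$. In particular, $r_{\rm out}>\beta r_*$. By (A.8),
$$\int_{r_*}^{\beta r_*}\Big|\Phi-\frac ac\Big|\frac{\mathrm dr}r=O(1/r_*).$$
For $\beta r_*\le r<r_{\rm out}$, the exponent in (A.8) is at most
$$(a+b)\big[\gamma r_*-(\gamma-\vartheta)r\big]\le-\tfrac12(a+b)(\gamma-\vartheta)r.$$
The integral over this range therefore also tends to zero. Uniformly for $r_*\le r<r_{\rm out}$,
$$z(r)=(1+o(1))\,Kr_*^{-1-b/d}\,(r/r_*)^{a/c-1}.$$
Because $a>c$, the window ends at a finite $r_{\rm out}$. Setting $z(r_{\rm out})=\vartheta$ gives
$$r_{\rm out}\sim(\vartheta/K)^{c/(a-c)}\,r_*^{\nu}.\tag{A.10}$$

**Conversion to training time.** Write $m=c+a\vartheta$. The time needed to reach $R$ is $O(1)$. On $[R,r_{\rm out}]$, the weak point alone gives $\dot r\ge C^{-1}e^{-\Lambda-mr_{\rm out}}$. Thus
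$$\log T_{\rm out}\le mr_{\rm out}+\Lambda+\log r_{\rm out}+C.$$

On $[r_{\rm out}-1,r_{\rm out}]$, we have $|\mathrm ds/\mathrm dr|=z|\Phi|\le C$. The weak margin there is $mr_{\rm out}+O(1)$, and it is the smallest margin by (A.6). Hence $\dot r\le Cr_{\rm out}e^{-mr_{\rm out}}$ on this interval, which gives
$$\log T_{\rm out}\ge mr_{\rm out}-\log r_{\rm out}-C.$$
Since $\nu>1$, (A.10) implies $\Lambda=o(r_{\rm out})$. Therefore $\log T_{\rm out}\sim mr_{\rm out}$, which is (6).

**First correction.** Fix any threshold $\vartheta'\in(0,z_0)$. Put $m'=d-b\vartheta'$ and $m_i=c_i+a_i\vartheta'$. For $i\ge2$ we have $m_i>\max\{m',0\}$. With $v(x)=x\sigma(x)$ as before,
$$r\,\partial_r\log\frac{q(m_ir)}{q(m'r)}=v(m'r)-v(m_ir)<0.$$
For the reference flow, $F_{\vartheta'}(r)/q(m'r)$ is consequently either strictly decreasing or a negative constant. The function $U$ of Lemma A.1 starts positive and, after a possible initial increase, decreases strictly. It becomes negative because $\bar s/r\to0$.

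The reference trajectory therefore meets $\vartheta'$ exactly once and lies strictly below it afterward. Continuous dependence on parameters gives convergence of the first correction times. □

#### A.3.2 Proof of Proposition 4.2

For directly trained weights, $r$ still increases and $\mathrm ds/\mathrm dr$ is an average of the numbers $a_i/c_i>1$ and $-b/d$. The weight $s$ may become negative, but $|s|\le Cr$.

Whenever $s\le\vartheta r$,
$$q(dr-bs)\le e^{-(d-b\vartheta)r},\qquad q(cr+as)\ge\tfrac12e^{-(c+a\vartheta)r}.$$
The counterexample's share of the average is then at most $Ce^{\Lambda-(a+b)(\gamma-\vartheta)r}$. For a suitable $C_1$, it follows that $\mathrm ds/\mathrm dr\ge1$ whenever $r\ge C_1\Lambda$ and $s\le\vartheta r$.

Now $\vartheta<\gamma<d/b<1$. Beyond $C_1\Lambda$, the quantity $s-\vartheta r$ thus has slope at least $1-\vartheta$ wherever it is nonpositive. Its value at $C_1\Lambda$ is at least $-C\Lambda$, so it is positive for all $r\ge C_2\Lambda$. Until $r$ reaches $C_2\Lambda$, all margins are $O(\Lambda)$ and $\dot r\ge e^{-C\Lambda}$. This value is therefore reached within time $e^{O(\Lambda)}$. □

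#### A.3.3 Proof of Corollary 4.3

We first show that bounded ratios fail uniformly at large budgets. Fix $\bar\alpha$ and let $\alpha\le\bar\alpha$. Every mass is then at most a fixed multiple of the weak point's mass. By (A.6), there is an $R\ge r_0$, independent of $\alpha$, such that
$$\frac{\mathrm d\log z}{\mathrm d\log r}=\Phi-1\ge\frac{a-c}{2c}\qquad\text{whenever }r\ge R\text{ and }z\le\vartheta.$$
Since $\Phi\ge-b/d$ everywhere, $z(R)\ge z_0(R/r_0)^{-1-b/d}$. It follows that $z>\vartheta$ beyond some $R'$ independent of $\alpha$. Up to $R'$, the weight $s$ is uniformly bounded and $\dot r$ is uniformly bounded below. Hence no $\alpha\le\bar\alpha$ succeeds once $B$ is sufficiently large.

As $\alpha\to\infty$, condition (5) holds with $\Lambda=\log\alpha+O(1)$ and all $\bar\pi_i=0$. Any ratios that succeed along a sequence $B\to\infty$ must tend to infinity, and they satisfy $B\le T_{\rm out}$. Theorem 4.1 gives
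$$\log\alpha\ge(1-o(1))(\log B/A)^{1/\nu}.$$

Conversely, fix $\kappa>0$ and take $\log\alpha=(1+\kappa)(\log B/A)^{1/\nu}$. Theorem 4.1 gives $T_{\rm in}=O(1)$ and $\log T_{\rm out}\sim(1+\kappa)^\nu\log B$. Thus $B$ lies in the correction window for all large $B$. Letting $\kappa\to0$ completes the proof. □
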